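\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\tc}{\tilde c}

\title{Near-linear time algorithms for all Wasserstein distances between persistence diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang used quadtrees to approximate the 1-Wasserstein distance between persistence diagrams within an expected factor $O(\log\Delta)$ in time $O(n\log\Delta)$, where $n$ is the number of points and $\Delta$ is their spread. We extend near-linear time approximation to every exponent. For each $p\in[1,\infty]$, including the bottleneck distance, we find a $(1+\eps)$-approximate matching in expected time $n(\eps^{-1}\log n)^{O(1)}$, independently of $p$ and of the spread. For the Euclidean 2-Wasserstein distance the time drops to $n\log^{O(1)}(n/\eps)$, and for integer coordinates in $[0,\Delta]$ we find an \emph{optimal} matching in time $n\log^{O(1)}(n\Delta)$. The same bounds hold for ordinary planar point sets. To our knowledge, approximation schemes with only polylogarithmic overhead were previously known just for $p=1$. The main new step is a geometric one: for any feasible dual solution, the reduced squared distances are approximated by a directed network that can be drawn in the plane with a near-linear number of crossings.
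\end{abstract}

\section{Introduction}

A persistence diagram records the births and deaths of the topological features of a data set as a multiset of points in the plane \cite{EH}. Diagrams are compared by matching their points to each other or to the diagonal. The $p$-Wasserstein distance is the smallest $\ell_p$ norm of the vector of edge lengths of such a matching. Several exponents are in regular use. The choice $p=1$ is common in retrieval, $p=2$ underlies Fr\'echet means \cite{TMMH}, and $p=\infty$ gives the bottleneck distance.

The auction algorithm of Kerber et al.\ \cite{Hera} is widely used to compute these distances, but has no near-linear time bound. Chen and Wang \cite{CW} obtained such a bound for $p=1$ by adapting the quadtree $L_1$-embedding \cite{IT} and the flowtree method \cite{Flowtree}. Both of their estimates take $O(n\log\Delta)$ time and have expected approximation factor $O(\log\Delta)$. Dey and Zhang \cite{DZ} reached the factor $1+\eps$ by a minimum-cost flow on a spanner. These methods rely on the triangle inequality for the edge costs, which fails when $p>1$. This paper asks whether near-linear time remains possible for the other exponents, and whether it can be combined with exactness.

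\subparagraph*{Related work on transport between planar point sets.}
For $p=1$ there are approximation schemes with running time $n(\eps^{-1}\log n)^{O(1)}$ \cite{RA,FL}. The same bound follows for diagrams by running an undirected transshipment algorithm \cite{Fox} on a spanner with one extra node for the diagonal. The logarithmic distortion of the quadtree $L_1$-embedding, on the other hand, is optimal on planar grids \cite{GO}.

For $p=2$, Sharathkumar and Agarwal \cite{SA} gave an exact algorithm for integer points that runs in time $O(n^{3/2+\delta}\log\Delta)$ for any fixed $\delta>0$. Lahn and Raghvendra gave $(1+\eps)$-approximations in time $n^{5/4}$ for $p=2$ \cite{LR21} and $n^{4/3}$ for $p=\infty$ \cite{LR19}, up to factors $(\eps^{-1}\log n)^{O(1)}$. Their algorithms already exploit small separators. One can also compress the bipartite graph into bicliques and call an almost-linear time flow algorithm \cite{CKL,vdB}, as Cabello et al.\ \cite{CCCK} do for bottleneck problems. With well-separated pairs this gives time $n^{1+o(1)}\eps^{-O(1)}$ for every $p$. Any method built on these general solvers inherits their $n^{o(1)}$ overhead, whose known bounds exceed every power of $\log n$.

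\subparagraph*{New work.}
We obtain polylogarithmic overhead by constructing networks with few crossings. On such networks we can use the flow algorithm of Dong et al.\ \cite{Dong} for graphs with small separators.
\begin{itemize}
\item Section \ref{sec:allp} gives a $(1+\eps)$-approximation for every $p\in[1,\infty]$ and every $\ell_q$ ground norm, in expected time $n(\eps^{-1}\log n)^{O(1)}$ (Theorem \ref{thm:allp}). Compared with the flowtree theorem of \cite{CW}, it covers all exponents, removes the spread, and replaces an expected factor $O(\log\Delta)$ by a guaranteed factor $1+\eps$. The price is extra factors of $\log n$ and $1/\eps$ in the time. The case $p=1$ was known, as explained above. The cases $p>1$ are new.
\item Section \ref{sec:two} treats $p=q=2$. The dependence on $1/\eps$ becomes polylogarithmic, and integer instances are solved exactly in expected time $n\log^{O(1)}(n\Delta)$ (Theorem \ref{thm:two}). Here the quadtree is replaced by a hierarchy adapted to the current dual solution.
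\end{itemize}
Both results apply to perfect matchings between two planar sets of equal size. It suffices to translate the sets away from the diagonal by a large constant times $n$ times their joint diameter, after which no 2-approximate matching uses the diagonal.

\section{Preliminaries}

We first define the distances and reduce to a bounded grid. We then describe the flow routine that both algorithms use. We work in the real RAM with the floor function, and assume that the powers and roots in the $\ell_p$ and $\ell_q$ norms can be evaluated.

\subsection{Persistence diagrams and Wasserstein distances}

Let $P,Q$ be finite multisets in $\R^2$, both nonempty, with $n=|P|+|Q|$. Write $\pi(x)$ for the orthogonal projection of $x$ to the diagonal, and $\|\cdot\|$ for the $\ell_q$ norm.

\begin{definition}
An \emph{augmented matching} $\Gamma$ consists of disjoint pairs $(a,b)\in P\times Q$, together with a pair $(x,\pi(x))$ for every remaining point $x$. The lengths of these pairs are $\|a-b\|$ and $\kappa(x)=\|x-\pi(x)\|$. Let $\cost_p(\Gamma)$ be the $\ell_p$ norm of the vector of lengths. The \emph{$p$-Wasserstein distance} is $W_p(P,Q)=\min_\Gamma\cost_p(\Gamma)$.
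\end{definition}

In a \emph{grid instance}, the points are integer points of $D=[0,\Delta]^2$, and the \emph{penalties} $\kappa(x)\in[0,\Delta]$ are given as part of the input. The following standard reduction is proved in Appendix \ref{app}.

\begin{observation}\label{obs:grid}
Let $0<\eps\le1$. In $O(n\log n)$ time we can either find a matching of cost zero, or construct a grid instance with integer penalties and $\Delta=O(n^4/\eps)$. In the latter case every $(1+\eps)$-approximate matching of the grid instance is a $(1+3\eps)$-approximate matching of $P$ and $Q$.
\end{observation}

\subsection{Relation to minimum-cost flow}

We use the following case of Corollary 1.2 of \cite{Dong}. Its algorithm calls the separator routine only on subgraphs of the input graph.

\begin{theorem}[\cite{Dong}]\label{thm:dong}
Let $\mathcal C$ be a class of graphs closed under taking subgraphs. Suppose that in any member with $m$ edges we can find, in $O(m)$ time, $O(\sqrt m)$ vertices whose removal leaves two mutually nonadjacent parts with at most $2m/3$ edges each. Then minimum-cost flow on a directed graph with underlying graph in $\mathcal C$, and with integer demands, capacities and costs bounded by $M$, can be solved exactly in expected time $m\log^{O(1)}(mM)$.
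\end{theorem}

We may take the flow to be integral, since a fractional optimum can be rounded in near-linear time \cite{KP}.

\begin{definition}
A \emph{network} for $P,Q$ consists of
\begin{itemize}
\item a directed acyclic graph, the \emph{core}, whose nodes are placed at points of the plane, not necessarily distinct;
\item one \emph{entry arc} from each $a\in P$ to a core node, and one \emph{exit arc} from a core node to each $b\in Q$;
\item a nonnegative integer cost for each arc, and a nonnegative integer $\tc(x)$ for each $x\in P\uplus Q$.
\end{itemize}
Let $\tc(a,b)$ be the least cost of a path from $a$ to $b$. Let $\tc(\Gamma)$ be the sum of $\tc(a,b)$ or $\tc(x)$ over the pairs of $\Gamma$. The \emph{complexity} of the network is $n$, plus the number of core arcs, plus the number of pairs of core arcs that intersect when drawn as closed segments.
\end{definition}

\begin{lemma}\label{lem:flow}
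Consider a network of complexity $N$ with costs at most $M\ge1$. In expected time $N\log^{O(1)}(NM)$ we can find an augmented matching $\Gamma$ minimizing $\tc(\Gamma)$, and numbers $w_x$, $x\in P\uplus Q$, with
\[
w_a+w_b\le\tc(a,b),\qquad w_x\le\tc(x),\qquad \sum_x w_x=\tc(\Gamma).
\]
\end{lemma}

\begin{proof}
Add a node $\star$, with arcs $a\to\star$ of cost $\tc(a)$ and arcs $\star\to b$ of cost $\tc(b)$. Each $a$ supplies one unit, each $b$ demands one unit, and $\star$ has net demand $|P|-|Q|$. Give every arc capacity $n+1$. The graph is acyclic, so no arc is ever saturated. By path decomposition, the minimum flow cost equals $\min_\Gamma\tc(\Gamma)$.

Discard isolated nodes and keep only the cheapest of any parallel arcs. Perturb the core nodes symbolically into general position. Disjoint closed segments stay disjoint, so a plane sweep finds the at most $N$ crossings in $O(N\log N)$ time. Subdivide each arc so that every piece has at most one crossing, and put its cost on one piece. Draw the entry and exit arcs as short pendant edges. The graph now has $O(N)$ edges and, apart from $\star$, is drawn with at most one crossing per edge.

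Subgraphs inherit such a drawing, and we find their separators in the usual way \cite{GB}. Given a subgraph with $m$ edges, remove $\star$ and replace each crossing by a dummy vertex. Give dummies weight zero and the other vertices their degrees as weights. Apply the planar separator algorithm \cite{LT}. Then replace each dummy in the separator by its four neighbors, and add $\star$. This takes linear time and gives $O(\sqrt m)$ vertices. No edge joins the two sides, and each side spans at most $2m/3$ edges. So Theorem \ref{thm:dong} yields an optimal integral flow.

To extract $\Gamma$, move the units of flow through the graph in topological order. Storing them in balanced trees, which are joined and split at each node, costs $O(\log n)$ time per arc.

Finally, the residual graph has no negative cycle. One shortest path computation with negative integer weights, in near-linear time \cite{BNW,Li}, gives node potentials $\phi$. They satisfy $\phi(v')-\phi(v)\le c$ on each arc $v\to v'$ of cost $c$, with equality if the arc carries flow. Normalize $\phi(\star)=0$, and take $w_a=-\phi(a)$ and $w_b=\phi(b)$.
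\end{proof}

\section{Approximating all Wasserstein distances}\label{sec:allp}

\subsection{Description of the quadtree network}

Flowtree joins two points only in a cell containing both. We also let them meet through two nearby cells, as in a well-separated pair decomposition \cite{CK}. The arcs are directed so that a path makes exactly one such move.

Consider a grid instance with integer penalties, and let $p$ be finite. Put $h=\lceil\log_2(\Delta+1)\rceil$ and $k=9/\eps$. For $0\le i\le h$, the cells of level $i$ are the half-open dyadic squares of side $2^i$. No random shift is used. Create a $P$-node for each cell meeting $P$ and a $Q$-node for each cell meeting $Q$, placed at the lower left corner of the cell.

Each $P$-node has an arc to its parent, and each $Q$-node has an arc from its parent. Points enter and exit at their cells of level $0$. All these arcs cost zero. Whenever a $P$-node at $z$ and a $Q$-node at $z'$ both have level $i$ and $\|z-z'\|_\infty\le k2^i$, add a \emph{cross arc} from the first to the second. Its cost is
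\[
\lceil\lambda^p/\eps\rceil,\qquad\text{where }\lambda=\|z-z'\|+2(2^i-1).
\]
Set $\tc(x)=\lceil\kappa(x)^p/\eps\rceil$. The algorithm applies Lemma \ref{lem:flow} to this network.

\begin{theorem}\label{thm:allp}
Let $P,Q$ be persistence diagrams with $n$ points in total, let $p,q\in[1,\infty]$, and let $0<\eps\le1$. An augmented matching of cost at most $(1+\eps)W_p(P,Q)$ can be computed in expected time $n(\eps^{-1}\log n)^{O(1)}$. The implied constants are absolute.
\end{theorem}

\subsection{Accuracy and running time}

\begin{lemma}\label{lem:qacc}
For all $a\in P$ and $b\in Q$,
\[
\|a-b\|^p\le\eps\,\tc(a,b)\le(1+\eps)^{p+1}\|a-b\|^p.
\]
The same bounds relate $\tc(x)$ to $\kappa(x)$.
\end{lemma}

\begin{proof}
Each $\lambda$ and each penalty is either $0$ or at least $1$. Hence the ceilings lose a factor of at most $1+\eps$.

A path from $a$ to $b$ has one cross arc. If its level is $i$, it joins the level-$i$ cells of $a$ and $b$. Both coordinates of $(a-b)-(z-z')$ are then at most $2^i-1$ in absolute value, so
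\[
\|a-b\|\le\lambda\le\|a-b\|+4(2^i-1).
\]
This proves the lower bound. For the upper bound, take the largest $i\le h$ with $4(2^i-1)\le\eps\|a-b\|$. If $i=h$, the two cells coincide. Otherwise $\|a-b\|<8\cdot2^i/\eps$, so $\|z-z'\|_\infty\le k2^i$. In both cases the cross arc exists and has $\lambda\le(1+\eps)\|a-b\|$.
\end{proof}

\begin{lemma}\label{lem:qcross}
The network has complexity $O(nh^2k^6)$.
\end{lemma}

\begin{proof}
There are $O(nhk^2)$ arcs. Give a tree arc the level of its parent cell. An arc of level $j$ has $\ell_\infty$ length at most $k2^j$ and has an endpoint at a corner of level $j$. Each such corner serves $O(k^2)$ arcs of that level.

Fix an arc $e$ of level $i$. An arc of level $j\ge i$ that meets $e$ has its endpoints within $\ell_\infty$ distance $2k2^j$ of the tail of $e$. There are $O(k^2)$ corners of level $j$ in this range, hence $O(k^4)$ such arcs. Sum over $j$ and $e$.
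\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:allp}]
Apply Observation \ref{obs:grid}, so that $h=O(\log(n/\eps))$. If $p$ exceeds $p_0=1+\eps^{-1}\ln n$, replace it by $p_0$. On vectors with at most $n$ entries, the two norms differ by a factor of at most $n^{1/p_0}\le e^\eps$. The network costs now have $O(\eps^{-1}\log^2(n/\eps))$ bits.

Build the network by sorting the cells of each level and looking up the $O(k^2)$ neighbors of each cell. By Lemmas \ref{lem:flow} and \ref{lem:qcross}, we can solve it in the stated time. By Lemma \ref{lem:qacc}, the matching is within a factor $(1+\eps)^{(p+1)/p}\le(1+\eps)^2$ of optimal for the exponent used. Rescaling $\eps$ by constants in these steps completes the proof.
\end{proof}

\section{Computing the 2-Wasserstein distance exactly}\label{sec:two}

\subsection{Description of the algorithm}

Now let $p=q=2$. Instead of approximating the costs once, we repeatedly approximate the reduced costs, in the spirit of cost scaling \cite{GT}.

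\begin{theorem}\label{thm:two}
Let $P,Q$ be persistence diagrams with $n$ points in total, and let $p=q=2$.
\begin{enumerate}
\item If all coordinates are integers in $[0,\Delta]$, an optimal augmented matching can be computed in expected time $n\log^{O(1)}(n\Delta)$.
\item For arbitrary real coordinates and $0<\eps\le1$, a $(1+\eps)$-approximate matching can be computed in expected time $n\log^{O(1)}(n/\eps)$.
\end{enumerate}
\end{theorem}

Fix a grid instance. Given numbers $y_x$ for $x\in P\uplus Q$, define the \emph{slacks}
\[
s(a,b)=\|a-b\|^2-y_a-y_b,\qquad s(x)=\kappa(x)^2-y_x.
\]
Call $y$ \emph{feasible} if all slacks are nonnegative. Writing $s(\Gamma)$ for the total slack of the pairs of $\Gamma$, we have
\begin{equation}\label{eq:slack}
\cost_2(\Gamma)^2=\sum_x y_x+s(\Gamma).
\end{equation}
The \emph{gap} of $y$ is $\gamma(y)=\min_\Gamma s(\Gamma)=W_2^2-\sum_x y_x$. The theorem rests on the following statement, proved in Sections \ref{sec:geom} and \ref{sec:net}.

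\begin{proposition}\label{prop:net}
There is an absolute constant $C\ge1$ with the following property. Let $y$ be feasible, let $\theta>0$, and let $h$ be the least positive integer with $2^h\theta\ge8\Delta^2$. In time $n(h\log n)^{O(1)}$ we can construct a network of complexity $O(nh^{O(1)})$ such that
\begin{equation}\label{eq:approx}
\theta\,\tc(e)\le s(e)\le C\theta\,(\tc(e)+1)
\end{equation}
for every pair $e\in P\times Q$ and every single point $e\in P\uplus Q$. Its costs are at most $2^h+\max_e s(e)/\theta$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:two}]
By Observation \ref{obs:grid}, it suffices to solve exactly a grid instance in which every $\kappa(x)^2$ is a multiple of $1/2$. Integer diagrams have this form, because $\kappa(x)^2=(x_2-x_1)^2/2$.

We maintain a feasible $y$ and a bound $G\ge\gamma(y)$, starting with $y=0$ and $G=n\Delta^2$. In each round, set $\theta=G/(2Cn)$ and build the network of Proposition \ref{prop:net}. Let $\Gamma$ and $w$ be given by Lemma \ref{lem:flow}, and put $F=\tc(\Gamma)$.

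By the first inequality in \eqref{eq:approx}, $y'=y+\theta w$ is feasible. Its gap is $\gamma(y)-\theta F\ge0$. By the second inequality,
\[
\gamma(y)\le s(\Gamma)\le C\theta(F+n).
\]
It follows that
\[
\gamma(y')\le\Bigl(1-\frac1C\Bigr)\gamma(y)+\theta n\le\Bigl(1-\frac1{2C}\Bigr)G,
\qquad s(\Gamma)\le(C+1)G.
\]
If $(C+1)G<1/2$, then \eqref{eq:slack} gives $\cost_2(\Gamma)^2<W_2^2+1/2$, so $\Gamma$ is optimal and we stop. Otherwise we continue with $y'$ and $(1-1/(2C))G$.

There are $O(\log(n\Delta))$ rounds. In each of them $\theta=\Omega(1/n)$, so $h=O(\log(n\Delta))$. Feasibility gives $y_x\le\Delta^2$, and $\sum_x y_x$ never decreases, so $|y_x|\le n\Delta^2$. All network costs are therefore $(n\Delta)^{O(1)}$, and each round takes expected time $n\log^{O(1)}(n\Delta)$.
\end{proof}

\subsection{The geometry of the slacks}\label{sec:geom}

\subparagraph*{Lifting.}
For $b\in Q$, let $\ell_b(x)=2\langle x,b\rangle-\|b\|^2+y_b$, and let $u=\max_b\ell_b$ on $D$. The regions on which $u$ is affine form a power diagram. In $O(n\log n)$ time we compute it, divide it into $O(n)$ triangles, and prepare it for point location. We also use the fact that a convex polyhedron in $\R^3$ of size $O(n)$ supports extreme-point and ray-shooting queries in $O(\log n)$ time, after $O(n\log n)$ preprocessing \cite{DK}.

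Put $\mu_a=\|a\|^2-y_a-u(a)$ and $\nu_b=\min_{x\in D}(u(x)-\ell_b(x))$. Both are nonnegative, the first by feasibility, and each is found by one query. Replace $\ell_b$ by $\ell_b+\nu_b$, which leaves $u$ unchanged on $D$. With $\sigma(x,b)=u(x)-\ell_b(x)$ we get
\begin{equation}\label{eq:split}
s(a,b)=\mu_a+\nu_b+\sigma(a,b).
\end{equation}
Each $\sigma(\cdot,b)$ is convex and nonnegative on $D$, and has a zero there. Each $x\in D$ is a zero for some $b$. Any difference $\ell_b-\ell_{b'}$ varies by at most $4\Delta^2$ over $D$, so $\sigma\le4\Delta^2$.

\subparagraph*{Two distances at each level.}
Let $\delta=1/(10(h+1))$. For $0\le i\le h$, put $t_i=2^i\theta$ and $\rho_i(x,b)=\sigma(x,b)+t_i$. Note that $\sigma\le t_h/2$. Define pseudometrics on $D$ and on $Q$ by
\[
d_i(x,x')=\max_{b\in Q}\Bigl|\ln\frac{\rho_i(x,b)}{\rho_i(x',b)}\Bigr|,
\qquad
d_i^*(b,b')=\max_{x\in D}\Bigl|\ln\frac{\rho_i(x,b)}{\rho_i(x,b')}\Bigr|.
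\]
These are variants of the Hilbert metric. The idea of replacing quadtree cells by small Hilbert balls, or Macbeath regions, comes from polytope approximation \cite{AFM,AM}.

Adding the same positive amount to both terms of a ratio moves it towards $1$. Also $\rho_i\le\rho_{i+1}\le2\rho_i$. Hence
\begin{equation}\label{eq:levels}
d_{i+1}\le d_i\le d_{i+1}+\ln2,\qquad d_h\le\ln2,
\end{equation}
and the same holds for $d_i^*$.

Both distances can be evaluated in $O(\log n)$ time. The numbers $\rho_i(x,b)$ are the heights of the point $\hat x=(x,u(x)+t_i)$ above the planes $\ell_b$. Suppose the ray from $\hat x$ through $\hat x'$ leaves the region above all these planes at $\hat x'+\tau(\hat x'-\hat x)$. Then $\max_b\rho_i(x,b)/\rho_i(x',b)=1+1/\tau$. If the ray never leaves, this maximum is at most $1$. For $d_i^*$, the maximum is attained at a vertex of the triangulation. So the same method applies to the points $\ell_b-t_i$ in the three-dimensional polyhedron of affine functions that lie below $u$ at all vertices.

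\begin{lemma}\label{lem:balls}
Let $R$ be a constant.
\begin{enumerate}
\item[(a)] A $d_i$-ball of radius $R$ contains $O(h^3)$ points at pairwise distances greater than $\delta$. The same holds for $d_i^*$.
\item[(b)] If $d_i(x,x')\le R$, then $d_i(x,x'')\le2R+1$ for every $x''$ on the segment $xx'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x_0$ be the center of the ball. Map $x$ to the vector $(\rho_i(x,b)/\rho_i(x_0,b))_{b\in Q}$. This vector is an affine function of $(x,u(x))\in\R^3$, and its entries lie in $[e^{-R},e^R]$. Points at distance greater than $\delta$ give vectors that differ by more than $e^{-R}\delta$ in the maximum norm. The volume bound in a normed space of dimension at most $3$ allows at most $(1+2e^{2R}/\delta)^3$ such vectors. For $d_i^*$ the argument is the same, since $\rho_i(\cdot,b)$ is affine in the three coefficients of $\ell_b$.

(b) Write $x''=(1-\lambda)x+\lambda x'$ and $I(b)=(1-\lambda)\rho_i(x,b)+\lambda\rho_i(x',b)$. Then $I(b)$ is within a factor $e^R$ of $\rho_i(x,b)$. The difference $g=I(b)-\rho_i(x'',b)$ is nonnegative by convexity and does not depend on $b$. Choosing $b$ with $\sigma(x,b)=0$ shows that $g\le e^Rt_i$. Since $\rho_i\ge t_i$, we get $\rho_i(x'',b)\le I(b)\le(1+e^R)\rho_i(x'',b)$ for all $b$.
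\end{proof}

\subparagraph*{Caps and their centers.}
The \emph{cap} of $b$ at level $i$ is the convex polygon
\[
K_i(b)=\{x\in D:\sigma(x,b)\le t_i\}.
\]
It contains the copy of $D$ scaled by $2^{-h}$ about a zero of $\sigma(\cdot,b)$. Point location gives a separation oracle for it. With $h^{O(1)}$ oracle calls, the shallow-cut ellipsoid method \cite[Theorem 4.6.1]{GLS} finds an ellipse inside $K_i(b)$ whose concentric dilation by the factor $5$ contains $K_i(b)$. Call its center $c_i(b)$. With $c=c_i(b)$,
\begin{equation}\label{eq:center}
x\in K_i(b)\quad\Longrightarrow\quad c+(c-x)/5\in K_i(b).
\end{equation}

A cap can have large $d_i$-diameter, so it need not behave like a single cell. The next lemma shows that we can still walk from any point of the cap to its center in short steps, none of which decreases any value of $\rho_i$ by much. Inequalities written with $\rho_i(x,\cdot)$ hold for all elements of $Q$.

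\begin{lemma}\label{lem:center}
Let $b\in Q$ and $c=c_i(b)$.
\begin{enumerate}
\item[(a)] For all $x\in D$ and $b'\in Q$, we have $\rho_i(x,b')\le13\,\rho_i(x,b)\,\rho_i(c,b')/t_i$.
\item[(b)] For every $x\in K_i(b)$ there are points $x=x_0,x_1,\dots,x_m=c$ of $D$, with $m\le3/\delta$, such that
\[
\rho_i(x_j,\cdot)\le(1+11\delta)\,\rho_i(x_{j+1},\cdot),\qquad
\rho_i(x_{j+1},\cdot)\le4\,\rho_i(x_j,\cdot).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $t=t_i$. Fix $b'$ and consider the affine function $L=\ell_b-\ell_{b'}+2t$. Then
\begin{equation}\label{eq:L}
\rho_i(x,b')=L(x)+\sigma(x,b)-t.
\end{equation}
On the cap this gives $t\le\rho_i(x,b')\le L(x)\le2\rho_i(x,b')$. For $x$ in the cap, \eqref{eq:center} writes $c$ as $\frac16x$ plus $\frac56$ times another point of the cap. So $L(x)\le6L(c)$.

(a) Let $v$ be a zero of $\sigma(\cdot,b)$, and put $\lambda=t/\rho_i(x,b)\in(0,1]$. By convexity, $x'=(1-\lambda)v+\lambda x$ lies in the cap. Since $L(v)\ge0$,
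\[
\lambda L(x)\le L(x')\le6L(c)\le12\rho_i(c,b').
\]
By \eqref{eq:L}, $\rho_i(x,b')\le L(x)+\rho_i(x,b)$. The claim follows because $\rho_i(c,b')\ge t$.

(b) Put $x(\lambda)=x+\lambda(c-x)$, which lies in the cap for $0\le\lambda\le6/5$. Abbreviate $L(\lambda)=L(x(\lambda))$ and $f(\lambda)=\sigma(x(\lambda),b)$. Cut $[0,1]$ at
\begin{itemize}
\item the multiples of $\delta$;
\item the numbers $2^{-1},\dots,2^{-h}$;
\item for each $j=0,\dots,1/\delta$, the first $\lambda$ with $f(\lambda)\le j\delta t$, if there is one.
\end{itemize}
These cuts do not depend on $b'$, and they give at most $2/\delta+h+1\le3/\delta$ intervals. Let $[\lambda,\lambda']$ be one of them.

We have $f(\lambda)-f(\lambda')\le\delta t$. Otherwise a multiple of $\delta t$ lies strictly between the two values. By convexity $f$ first reaches it strictly between $\lambda$ and $\lambda'$, contradicting the choice of cuts. Next, $L(6/5)\ge0$ and $\lambda'\le1$, so the slope of $L$ is at least $-5L(\lambda')$. Thus \eqref{eq:L} gives
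\[
\rho_i(x(\lambda),b')-\rho_i(x(\lambda'),b')\le5\delta L(\lambda')+\delta t\le11\delta\,\rho_i(x(\lambda'),b').
\]
For the second inequality it suffices to show $L(\lambda')\le2L(\lambda)$. If $\lambda\ge2^{-h}$, this follows from $\lambda'\le2\lambda$ and $L(0)\ge0$. Otherwise $\lambda'\le2^{-h}$, and $L(\lambda')-L(\lambda)\le2^{-h}\cdot4\Delta^2\le t\le L(\lambda)$.
\end{proof}

\subparagraph*{Nets.}
We now choose representatives at each level.

\begin{lemma}\label{lem:nets}
In time $n(h\log n)^{O(1)}$ we can compute the following.
\begin{enumerate}
\item[(a)] A set $S\subset D$ of size $O(nh^6)$ that contains $P$ and all centers $c_i(b)$, and such that every point of $D$ is within $d_0$-distance $\delta$ of $S$.
\item[(b)] For each $i$, a set $Z_i\subseteq S$ with pairwise $d_i$-distances greater than $\delta$, a map $z_i:S\to Z_i$ with $d_i(x,z_i(x))\le\delta$, and all pairs in $Z_i$ at distance at most $2$.
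\item[(c)] For each $i$, a set $B_i\subseteq Q$ with pairwise $d_i^*$-distances greater than $\delta$, and a map $\beta_i:Q\to B_i$ with $d_i^*(b,\beta_i(b))\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $x$ have barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ in a triangle $v_1v_2v_3$ of the triangulation. Then $\rho_0(x,b)=\sum_j\lambda_j\rho_0(v_j,b)$, and all values of $\rho_0$ lie in $[\theta,2^h\theta]$. Put $\eta=\delta2^{-h}/6$, and round $\max(\lambda_j,\eta)$ up to an integer power $\lambda_j'$ of $e^{\delta/2}$. Since $\lambda_j\le\lambda_j'\le e^{\delta/2}(\lambda_j+\eta)$,
\[
\rho_0(x,b)\le\sum_j\lambda_j'\rho_0(v_j,b)\le e^\delta\rho_0(x,b),
\qquad 1\le\sum_j\lambda_j'\le e^\delta.
\]
So the point with barycentric coordinates proportional to the $\lambda_j'$ is within $\delta$ of $x$. Each $\lambda_j'$ has $O(h^2)$ possible values. Let $S$ consist of all the resulting points in all triangles, together with $P$ and the centers.

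(b) Treat the levels in the order $h,h-1,\dots,0$. At level $i$, scan $S$ and add a point to $Z_i$ if no point already chosen is within $\delta$ of it. This also defines $z_i$. Record all pairs of chosen points at distance at most $R_i=2+2i\delta$.

For both tasks it suffices to find the chosen points $z$ within $R_i$ of the current point $x$. At level $h$ only $O(h^3)$ points are ever chosen, by \eqref{eq:levels} and Lemma \ref{lem:balls}(a), so we test them all. At level $i<h$, keep each chosen $z$ in a bucket indexed by $z_{i+1}(z)$. If $d_i(x,z)\le R_i$, then
\[
d_{i+1}(z_{i+1}(x),z_{i+1}(z))\le R_i+2\delta=R_{i+1}.
\]
So we only inspect the buckets of $z_{i+1}(x)$ and of its recorded neighbors. By \eqref{eq:levels}, their contents lie within $d_i$-distance $4$ of $x$. By Lemma \ref{lem:balls}(a), there are $O(h^3)$ such buckets and $O(h^3)$ points in them.

(c) Apply the same procedure to $Q$ and $d_i^*$.
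\end{proof}

\subsection{The network and its guarantees}\label{sec:net}

Put $m=3/\delta$. At level $i$, the core has a node $(z,i,j)$ placed at $z$ for each $z\in Z_i$ and $0\le j\le m$. It also has a node $[b,i]$ placed at $c_i(b)$ for each $b\in B_i$. There are four kinds of core arcs.
\begin{itemize}
\item \emph{Up arcs} $(z,i,0)\to(z_{i+1}(z),i+1,0)$, for $i<h$.
\item \emph{Lateral arcs} $(z,i,j)\to(z',i,j+1)$, for $j<m$, whenever $d_i(z,z')\le2$ and $\rho_i(z,\cdot)\le e^{15\delta}\rho_i(z',\cdot)$. This includes the case $z'=z$.
\item \emph{Cross arcs} $(z_i(c_i(b)),i,m)\to[b,i]$.
\item \emph{Down arcs} $[\beta_{i+1}(b),i+1]\to[b,i]$, for $i<h$.
\end{itemize}
A cross arc of level $i$ costs $\lfloor2^i/4\rfloor$, and the other core arcs cost zero. The entry arc $a\to(z_0(a),0,0)$ costs $\lfloor\mu_a/\theta\rfloor$. The exit arc $[\beta_0(b),0]\to b$ costs $\lfloor\nu_b/\theta\rfloor$. Finally, $\tc(x)=\lfloor s(x)/\theta\rfloor$.

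The core is acyclic, and the costs obey the bound in Proposition \ref{prop:net}. Lemma \ref{lem:nets} lists the candidates for lateral arcs, and each is tested by one ray-shooting query. So the construction takes time $n(h\log n)^{O(1)}$. The next two lemmas complete the proof of the proposition.

\begin{lemma}
The network satisfies \eqref{eq:approx}.
\end{lemma}

\begin{proof}
For single points this is immediate. Fix $a\in P$ and $b\in Q$. Define $a_0=z_0(a)$ and $a_{i+1}=z_{i+1}(a_i)$, and likewise $b_0=\beta_0(b)$ and $b_{i+1}=\beta_{i+1}(b_i)$. By \eqref{eq:levels} and the triangle inequality, $d_i(a,a_i)$ and $d_i^*(b,b_i)$ are at most $(i+1)\delta\le1/10$. Therefore
\begin{equation}\label{eq:drift}
e^{-1/5}\le\rho_i(a_i,b_i)/\rho_i(a,b)\le e^{1/5}.
\end{equation}

Every path from $a$ to $b$ climbs to some node $(a_i,i,0)$, takes $m$ lateral arcs, crosses to $[b_i,i]$, and descends. The lateral arcs give
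\[
\rho_i(a_i,b_i)\le e^{15\delta m}\rho_i\bigl(z_i(c_i(b_i)),b_i\bigr)\le e^{45+\delta}\cdot2t_i.
\]
With \eqref{eq:drift}, this yields $\sigma(a,b)=O(t_i)=O\bigl(\theta(\lfloor2^i/4\rfloor+1)\bigr)$. By \eqref{eq:split}, the second inequality of \eqref{eq:approx} follows.

For the first, let $i$ be least with $\sigma(a,b)\le t_i/2$. Then $\theta\lfloor2^i/4\rfloor\le\sigma(a,b)$, so it suffices to find a path that crosses at level $i$. By \eqref{eq:drift}, $\rho_i(a_i,b_i)\le\frac32e^{1/5}t_i\le2t_i$. That is, $a_i\in K_i(b_i)$.

Take the sequence from $a_i$ to $c_i(b_i)$ given by Lemma \ref{lem:center}(b). Replace each of its points by a point of $Z_i$ within $d_i$-distance $2\delta$, which exists by Lemma \ref{lem:nets}. Use $a_i$ for the first point and $z_i(c_i(b_i))$ for the last. Consecutive points $z,z'$ then satisfy
\[
\rho_i(z,\cdot)\le e^{15\delta}\rho_i(z',\cdot),\qquad \rho_i(z',\cdot)\le4e^{4\delta}\rho_i(z,\cdot).
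\]
As $\delta\le1/20$, this implies $d_i(z,z')\le2$, so they are joined by a lateral arc. Repeating the last point extends the sequence to exactly $m$ steps.
\end{proof}

\begin{lemma}
The network has complexity $O(nh^{O(1)})$.
\end{lemma}

\begin{proof}
Give each core arc the larger of the levels of its endpoints. Distances between nodes refer to their positions in $D$. We proceed in three steps.

\emph{The segment of an arc of level $i$ has $d_i$-diameter $O(1)$.} By Lemma \ref{lem:balls}(b), it suffices to bound the distance between its endpoints. For up, lateral and cross arcs this is part of the definition. A down arc joins $c'=c_i(b')$ to $c=c_{i-1}(b)$, where $d_i^*(b,b')\le\delta$. Both $\rho_i(c',b)$ and $\rho_i(c,b')$ are then $O(t_i)$. Lemma \ref{lem:center}(a), applied once to each center, gives
\[
\rho_{i-1}(c',\cdot)=O(\rho_{i-1}(c,\cdot)),\qquad\rho_i(c,\cdot)=O(\rho_i(c',\cdot)).
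\]
Since $\rho_{i-1}\le\rho_i\le2\rho_{i-1}$, we get $d_i(c,c')=O(1)$.

\emph{A $d_i$-ball of constant radius meets $O(h^8)$ arcs of level $i$.} By Lemma \ref{lem:balls}(a), such a ball contains $O(h^4)$ nodes $(z,i,j)$. Suppose that it contains $c_i(b)$ and $c_i(b')$. Then $\rho_i(c_i(b),b')=O(\rho_i(c_i(b'),b'))=O(t_i)$. Lemma \ref{lem:center}(a) gives $\rho_i(x,b')=O(\rho_i(x,b))$ for all $x\in D$. By symmetry, $d_i^*(b,b')=O(1)$. So the ball contains $O(h^3)$ nodes $[b,i]$, by Lemma \ref{lem:balls}(a) for $d_i^*$. By \eqref{eq:levels}, the same bounds hold for its nodes of level $i-1$. By the first step, an arc of level $i$ that meets the ball has both endpoints in a larger ball of constant radius. This leaves $O(h^8)$ possible arcs.

\emph{Counting intersections.} Let $e$ be an arc of level $i$, and let $i'\ge i$. Since $d_{i'}\le d_i$, the segment of $e$ lies in a $d_{i'}$-ball of constant radius. It therefore meets $O(h^8)$ arcs of level $i'$. The core has $O(nh^{O(1)})$ nodes by Lemma \ref{lem:nets}, and hence $O(nh^{O(1)})$ arcs by the second step. Summing over $e$ and $i'$ proves the lemma.
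\end{proof}

\section{Concluding remarks}

Every Wasserstein distance between persistence diagrams admits a near-linear time approximation scheme, and the Euclidean 2-Wasserstein distance between integer diagrams can be computed exactly in near-linear time. The networks are built deterministically. Randomness enters only through the flow routine and affects only the running time.

Our results are theoretical. The constants and the powers of the logarithms are large, and we have not implemented the algorithms. Section \ref{sec:two} depends on the fact that differences of squared distances are affine. For other exponents, including $p=1$, we do not obtain time $n\log^{O(1)}(n/\eps)$.

\appendix
\section{Additional proofs}\label{app}

\begin{proof}[Proof of Observation \ref{obs:grid}]
We first estimate $W=W_p(P,Q)$ crudely. Take the complete graph on $P\uplus Q$ with Euclidean lengths. Add a vertex $\star$, joined to each point by an edge whose length is the Euclidean distance from that point to the diagonal. Let $r\ge0$ be least such that, among the edges of length at most $r$, every component not containing $\star$ has equally many points of $P$ and $Q$. We find $r$ in $O(n\log n)$ time by running Kruskal's algorithm on a Euclidean minimum spanning tree together with the edges at $\star$.

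By minimality of $r$, every augmented matching has a pair of Euclidean length at least $r$. Conversely, match arbitrarily inside each component not containing $\star$, and send the remaining points to the diagonal. All Euclidean lengths are then at most $nr$. Every planar $\ell_q$ norm is within a factor $2$ of the Euclidean norm, so
\[
r/2\le W\le2n^2r.
\]
If $r=0$, we have found a matching of cost zero.

Otherwise let $R=8n^2r$. Cap the penalties at $R$. Sort the points by each coordinate, and shorten to $R$ every gap between consecutive values that exceeds $R$. After a translation the points lie in $[0,nR]^2$. No length increases, and every length that changes remains at least $R$.

Next, round the coordinates and penalties down to multiples of $\omega=\eps r/(8n)$. Each length changes by at most $2\omega$, so the cost of any matching changes by at most $2n\omega\le\eps W/2$. In units of $\omega$, this is a grid instance with integer penalties and $\Delta=O(n^4/\eps)$.

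Let $\Gamma$ be $(1+\eps)$-approximate for this instance. Its cost before the rounding is at most
\[
(1+\eps)(1+\eps/2)W+\eps W/2\le(1+5\eps/2)W\le7n^2r<R.
\]
So $\Gamma$ uses no length changed by the capping or shortening, and its cost in the original diagrams is at most $(1+3\eps)W$.
\end{proof}

\end{document}
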